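# Lipschitzian stability of the optimal sets of the dual pair: reciprocity and multistage structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal sets of a linear optimization problem in a Banach space, with an arbitrary bounded family of constraint functionals, and of its dual over finitely additive measures. Suppose that every constraint is subject to right-hand side perturbations, measured in the supremum norm. We prove that the primal optimal set is Lipschitzian on its domain, uniformly in the objective, if and only if the dual optimal set is, and that the two best constants are equal. This happens exactly when a linear change of variables turns the problem into a multistage program with a finite horizon, no small nonzero minors, and no restriction on the policies other than continuity. These results need no constraint qualification, reflexivity or attainment hypothesis. We also give a local criterion under the strong Slater condition, and a local structure theorem for weak* continuous data. With an unperturbed conic constraint whose bounded parts are relatively weakly compact, the primal and dual constants still agree on open convex sets of consistent parameters.

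*MSC:* 90C34, 90C48, 90C31, 49J53, 05B35

*Keywords:* Infinite-dimensional linear programming; Dual pair; Optimal set mapping; Lipschitz moduli; Multistage programs

## 1. Introduction

We consider the family of linear optimization problems

$$P(b,c):\qquad \text{Sup }\ \langle c,x\rangle\quad\text{s.t.}\quad \langle a_t,x\rangle\le b_t,\ \ t\in T,\qquad x\in Q .$$

Here $X$ is a real Banach space, $Q\subset X$ is a closed convex cone, and $T$ is any set. The functionals $a_t\in X^*$ are fixed, with

$$0<M:=\sup_{t\in T}\|a_t\|<\infty ,$$

while $b\in\ell_\infty(T)$ and $c\in X^*$ are parameters. Put $Ax:=(\langle a_t,x\rangle)_{t\in T}$, and let $Q^\circ$ be the negative polar of $Q$. The dual problem, posed in $\ell_\infty(T)^*$, is

$$D(b,c):\qquad \text{Inf }\ \langle \mu,b\rangle\quad\text{s.t.}\quad A^*\mu\in c-Q^\circ,\qquad \mu\ge0 .$$

The two optimal sets are denoted by $\mathcal S_P(b,c)$ and $\mathcal S_D(b,c)$.

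López, Ridolfi and Vera de Serio [1] analyzed the *feasible* sets of this pair. They computed the primal Lipschitz modulus and obtained two-sided estimates for the dual one. They introduced the *optimal* sets but did not study their stability, which is the subject of the present paper.

In ordinary linear programming, the optimal set is Lipschitzian in the right-hand side, with a constant that depends only on the matrix [2–5]. Our aim is to find all the infinite systems for which this theorem remains true. Let $L_P$ and $L_D$ be the infima of the numbers $\ell\ge0$ such that, for all values of the parameters,

$$\mathcal S_P(b,c)\subset \mathcal S_P(b',c)+\ell\|b-b'\|\,\mathbb B\qquad\text{whenever }\mathcal S_P(b',c)\ne\emptyset, \tag{1}$$

$$\mathcal S_D(b,c)\subset \mathcal S_D(b,c')+\ell\|c-c'\|\,\mathbb B\qquad\text{whenever }\mathcal S_D(b,c')\ne\emptyset, \tag{2}$$

respectively. Here $\mathbb B$ is the closed unit ball and $\inf\emptyset=\infty$.

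The main result concerns the case $Q=X$, in which every constraint is perturbed. We show that $L_P=L_D$, and we express this number in terms of the $a_t$ (Theorems 5 and 6). We then prove that *it is finite if and only if the system is multistage* in the sense of Definition 3 (Theorem 11). Thus stability alone produces a scenario forest, with at most $ML_P$ stages and at most $ML_P$ variables at each node, such that each constraint involves only the variables along one scenario. When $X$ is a dual space, the $a_t$ are weak* continuous and $A$ is injective, the stable problems are, up to isomorphism, the multistage programs on $\ell_\infty$-spaces without small nonzero minors (Corollary 12).

For weak* continuous data, stability near a single problem already forces this structure on the nearly active constraints, on a subspace of finite codimension (Theorem 13). In any Banach space, local stability is characterized under the strong Slater condition, and its modulus is computed when the nearby problems are also solvable (Theorem 4).

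For a general cone with $Q\cap\mathbb B$ weakly compact, we prove the equality of the primal and dual constants on open convex sets of consistent parameters (Theorem 1). We do not classify the stable pairs in that case.

For finite $T$, the relation between Lipschitz constants, inverses of submatrices and circuits is well understood; see the survey [6], and [7] for the sharp constant with a fixed objective. Feasible sets of infinite systems are treated in [1,8,9]. Optimal sets of continuous semi-infinite problems with a unique solution are treated in [10,11].

The closest antecedent of the structure theorem is due to Briański, Koutecký, Král', Pekárková and Schröder [12]. They showed that the circuits of a finite rational matrix have bounded $\ell_1$-norm exactly when the matrix is row-equivalent to one with bounded dual tree-depth and bounded entry complexity. That short circuits give a tree decomposition goes back to a lemma of Seymour; see [13,14]. We also use the exchange argument of Cook, Gerards, Schrijver and Tardos [4], and the extreme point argument of de Branges [15]. In our setting there may be no vertices or optimal bases, and the dependences among the constraints are measures that need not have atoms. Most of the analysis serves to overcome these two difficulties.

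Section 2 contains the definitions, and Section 3 treats a general cone. Section 4 provides a truncation lemma, which is applied to the primal and dual problems in Sections 5 and 6. Section 7 gives the structure theorems and some examples.

## 2. Notation and basic definitions

The feasible sets of the two problems are $\mathcal F_P(b)$ and $\mathcal F_D(c)$, and $v(b,c)$ is the optimal value of $P(b,c)$. The *strong Slater condition* holds at $b$ if $\sup_t(\langle a_t,\widehat x\rangle-b_t)<0$ for some $\widehat x\in Q$.

For $p\in\ell_\infty(T)$ and $S\subset T$, we write $p^+:=\max\{p,0\}$ and $\|p\|_S:=\sup_{t\in S}|p_t|$. A supremum of nonnegative numbers over the empty set is $0$. We identify $\ell_\infty(T)^*$ with the Banach lattice of bounded finitely additive measures on $T$. Such a measure $\nu=\nu^+-\nu^-$ is *concentrated on* $S$ if $|\nu|(T\setminus S)=0$. The measures concentrated on $S$ form the dual of $\ell_\infty(S)$.

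**Definition 1.** Let $\bar x\in\mathcal S_P(\bar b,\bar c)$. The *partial Lipschitz modulus* $\operatorname{lip}_b\mathcal S_P(\bar b,\bar c,\bar x)$ is the infimum of the $\ell\ge0$ for which there is a neighborhood $O$ of $\bar x$ such that

$$\mathcal S_P(b,c)\cap O\subset \mathcal S_P(b',c)+\ell\|b-b'\|\,\mathbb B$$

for all $b,b'$ near $\bar b$ and all $c$ near $\bar c$ with $\mathcal S_P(b',c)\neq\emptyset$.

Consider a family of vectors, with repetitions and zeros allowed. A *relation* is a finitely supported family of coefficients whose linear combination is zero. A *circuit* is a minimal linearly dependent subfamily. It carries a nonzero relation, unique up to a factor, and none of its coefficients vanishes. We call this relation *elementary* when its $\ell_1$-norm is one. We use two standard facts.

**(F1)** Every relation $w$ can be written as $w=\sum_j\lambda_jg_j$, with $\lambda_j>0$, $g_j$ elementary and $|w|=\sum_j\lambda_j|g_j|$. In particular, $\sum_j\lambda_j=\|w\|_1$ [16].

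**(F2)** Being equal or belonging to a common circuit is an equivalence relation on the members of the family [17, Proposition 4.1.2]. Its classes are the *components*. By (F1), the span of the family is the direct sum of the spans of its components.

The family is *$\theta$-balanced*, where $\theta>0$, if every nonzero coefficient of every elementary relation has modulus at least $\theta$. Its circuits then have at most $1/\theta$ elements.

**Definition 2.** A *scenario forest* is a disjoint union of rooted trees, with arbitrary branching, for which there are finite numbers $H$ and $d$ such that every path starting at a root has at most $H$ nodes and every node carries between $1$ and $d$ *coordinates*. The least such numbers are its *horizon* and *width*. The set of all coordinates is denoted by $I$. A *scenario* is the set of coordinates along a path starting at a root. The empty forest and the empty scenario are allowed.

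Throughout the paper, $K$ is the weak* closure of $\{a_t:t\in T\}$, endowed with the weak* topology. It is compact.

**Definition 3.** A *staged basis* of a set $K_0\subset X^*$ is a linearly independent family $(e_i)_{i\in I}$ in $K_0$, indexed by the coordinates of a scenario forest, with the following properties.

**(M1)** Every $a\in K_0$ has an expansion $a=\sum_i\alpha_i(a)e_i$ supported on one scenario.

**(M2)** The matrix $(\alpha_i(a))$ has bounded entries and, for each $k$, its nonzero minors of order $k$ are bounded away from zero.

The system $(a_t)_{t\in T}$ is *multistage* if $K$ has a staged basis and the following condition holds.

**(M3)** Every continuous function on $K$ that extends to a linear function on $\operatorname{span}K$ has the form $a\mapsto\langle a,x\rangle$ for some $x\in X$.

In the variables $y_i=\langle e_i,x\rangle$, the constraints of a multistage system read $\sum_i\alpha_i(a_t)y_i\le b_t$, and each of them links decisions taken along a single scenario. Condition (M2) is automatic for bounded integer coefficients. Condition (M3) says that every policy $y\in\mathbb R^I$ for which $a\mapsto\sum_i\alpha_i(a)y_i$ is continuous on $K$ is available in $X$.

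## 3. Some duality for the optimal set mappings

The hypothesis on $Q$ in the next theorem holds if $X$ is reflexive, or if $Q$ has a compact base in the sense of [1]. When $v$ is smooth, the theorem expresses the symmetry of its mixed second derivatives.

**Theorem 1.** *Assume that $Q\cap\mathbb B$ is weakly compact. Let $U\subset\operatorname{dom}\mathcal F_P$ and $V\subset\operatorname{dom}\mathcal F_D$ be nonempty open convex sets. Then both problems are solvable on $U\times V$. For $\ell\ge0$, the following statements are equivalent:*

(i) *Inclusion (1) holds for all $b,b'\in U$ and $c\in V$.*

(ii) *Inclusion (2) holds for all $b\in U$ and $c,c'\in V$.*

(iii) *For all $b,b'\in U$ and $c,c'\in V$,*
$$|v(b,c)-v(b',c)-v(b,c')+v(b',c')|\le\ell\,\|b-b'\|\,\|c-c'\| .$$

**Proof.** By weak duality, $v$ is finite on $U\times V$. The function $v(\cdot,c)$ is concave and nondecreasing, so it is locally bounded and continuous on $U$. A measure $\mu$ is a supergradient at $b$ if and only if

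$$\sup\{\langle c,x\rangle-\langle\mu,b'\rangle:\ x\in Q,\ Ax\le b'\}\le v(b,c)-\langle\mu,b\rangle .$$

The supremum is $0$ if $\mu\in\mathcal F_D(c)$, and $+\infty$ otherwise. Hence the superdifferential, which is nonempty, equals $\mathcal S_D(b,c)$.

The function $v(b,\cdot)$ is the support function of $\mathcal F_P(b)$, and so it is continuous on $V$. The intersections of $\mathcal F_P(b)$ with closed balls are weakly compact. By the Krein–Šmulian theorem, $\mathcal F_P(b)$ is weak* closed in $X^{**}$. Hence the subdifferential of $v(b,\cdot)$ at $c$, which is nonempty, equals $\mathcal S_P(b,c)$.

Now let $f,g$ be continuous convex functions on an open convex set. Comparing support functions, we see that $\partial f(z)\subset\partial g(z)+L\mathbb B$ if and only if $f'(z;\cdot)\le g'(z;\cdot)+L\|\cdot\|$. Integration along segments shows that this holds for every $z$ if and only if $f-g$ is $L$-Lipschitzian (compare [18]). Applied to $v(b,\cdot)$ and $v(b',\cdot)$, this gives (i) ⇔ (iii). Applied to $-v(\cdot,c)$ and $-v(\cdot,c')$, it gives (ii) ⇔ (iii). □

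*From now on $Q=X$, except in Remark 2.*

## 4. Equality subsystems and truncations

For $S\subset T$, let $h(S)\in[0,\infty]$ be the infimum of the $\ell\ge0$ with the following property: for every $z\in X$ there is $u\in X$ such that $Au=Az$ on $S$ and $\|u\|\le\ell\|Az\|_S$. Put

$$\kappa:=\sup_{S\subset T}h(S).$$

**Lemma 2.** *Let $S\subset T$ and $\ell\geq 0$. Then $h(S)\le\ell$ if and only if*

$$\langle\nu,Az\rangle\le\ell\,\|A^*\nu\|\,\|Az\|_S \tag{3}$$

*for every $z\in X$ and every $\nu$ concentrated on $S$.*

**Proof.** If $Au=Az$ on $S$, then $\langle\nu,Az\rangle=\langle A^*\nu,u\rangle$. This proves necessity.

Conversely, (3) and the separation theorem place $(Az)|_S$ in the closure of $\{(Au)|_S:\|u\|\le\ell\|Az\|_S\}$. Given $\eta\in(0,1)$, choose such a vector $u_1$ with $\|A(z-u_1)\|_S\le\eta\|Az\|_S$. Repeat with $z-u_1$, and so on. Then $u=\sum_nu_n$ satisfies $Au=Az$ on $S$ and $\|u\|\le\ell\|Az\|_S/(1-\eta)$. □

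Given $R\subset T$ and $\delta\ge0$, we call $u$ a *$\delta$-truncation of $z$ on $R$* if

$$\min\{Az,\delta\}\le Au\le\max\{Az,-\delta\}\qquad\text{on }R. \tag{4}$$

Truncations allow an exchange between feasible points. Suppose that $Ax\le b$, $Ay\le b'$ and $\|b-b'\|\le\delta$, and let $u$ be a $\delta$-truncation of $y-x$ on $R$. Then, on $R$,

$$A(x+u)\le\max\{Ay,Ax-\delta\}\le b',\qquad A(y-u)\le\max\{Ax,Ay-\delta\}\le b . \tag{5}$$

**Lemma 3.** *Let $R\subset T$, $z\in X$, $\delta>0$ and $S_0:=\{t\in R:|\langle a_t,z\rangle|\le\delta\}$. Suppose that $h(S)\le k<\infty$ whenever $S_0\subset S\subset R$. Then, for each $\ell>k$, there is a $\delta$-truncation $u$ of $z$ on $R$ with $\|u\|\le\ell\delta$.*

**Proof.** *Step 1.* Put $\sigma_t:=\operatorname{sign}\langle a_t,z\rangle$. We show that the convex set

$$\Omega(z,\delta):=\{w\in X:\ Aw=Az\text{ on }S_0,\ \ \sigma_t\langle a_t,w\rangle\ge\delta\text{ for }t\in R\setminus S_0\}$$

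has an element of norm at most $\ell\delta$. We may take $\delta=1$. The set contains $z$; let $m$ be the infimum of the norm on it. Choose $\eta>0$ with $k_1:=(k+\eta)(1+\eta)<\ell$, and $s\in(0,1]$ with $sM(m+1+k_1)\le\eta$.

Let $w\in\Omega(z,1)$ with $\|w\|\le m+1$. The set $S:=\{t\in R:|\langle a_t,w\rangle|\le1+\eta\}$ contains $S_0$. So there is $w_1$ with $Aw_1=Aw$ on $S$ and $\|w_1\|\le k_1$. Passing from $w$ to $(1-s)w+sw_1$ leaves the constraint values on $S$ unchanged, and changes the others by at most $\eta$. The new point is therefore in $\Omega(z,1)$, and $m\le(1-s)\|w\|+sk_1$. Letting $\|w\|\to m$ gives $m\le k_1<\ell$.

*Step 2.* Put $\lambda:=1/(1+M\ell)$, $\delta_n:=(1-\lambda)^n\delta$ and $z_0:=z$. Define

$$z_{n+1}:=z_n-\lambda w_n,\qquad\text{where }w_n\in\Omega(z_n,\delta_n),\quad\|w_n\|\le\ell\delta_n .$$

If $t\in R$ and $|\langle a_t,z_n\rangle|\le\delta_n$, then $\langle a_t,z_{n+1}\rangle=(1-\lambda)\langle a_t,z_n\rangle$. Hence the sets $\{t\in R:|\langle a_t,z_n\rangle|\le\delta_n\}$ increase with $n$, and Step 1 provides $w_n$ at every stage.

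If $t\in R$ and $\langle a_t,z_n\rangle>\delta_n$, then $\delta_n\le\langle a_t,w_n\rangle\le M\ell\delta_n$. Consequently,

$$0\le\langle a_t,z_{n+1}\rangle\le\langle a_t,z_n\rangle-\lambda\delta_n .$$

Thus, for $t\in R$ with $\langle a_t,z\rangle\ge0$, the numbers $\langle a_t,z_n\rangle$ stay nonnegative and $(\langle a_t,z_n\rangle-\delta_n)^+$ does not increase. The vector $u:=\lambda\sum_nw_n$ has norm at most $\ell\delta$, and $z_n\to z-u$. Therefore

$$0\le\langle a_t,z-u\rangle\le(\langle a_t,z\rangle-\delta)^+ ,$$

which is (4) at $t$. The case $\langle a_t,z\rangle\le0$ is symmetric. □

## 5. Lipschitzian stability of the primal optimal set mapping

Fix $\bar x\in\mathcal S_P(\bar b,\bar c)$. For $\varepsilon>0$, let

$$T_\varepsilon:=\{t\in T:\langle a_t,\bar x\rangle\ge\bar b_t-\varepsilon\}.$$

Let $\mathcal A_\varepsilon$ be the family of the sets $S\subset T_\varepsilon$ such that $\|A^*\mu-\bar c\|<\varepsilon$ for some $\mu\ge0$ concentrated on $S$. It is closed under taking supersets within $T_\varepsilon$. Put

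$$\kappa_\varepsilon:=\sup\{h(S):S\in\mathcal A_\varepsilon\},\qquad\kappa_0:=\lim_{\varepsilon\downarrow0}\kappa_\varepsilon=\inf_{\varepsilon>0}\kappa_\varepsilon .$$

**Theorem 4.** *The following statements hold:*

(i) *$\kappa_0\le\operatorname{lip}_b\mathcal S_P(\bar b,\bar c,\bar x)$.*

(ii) *Under the strong Slater condition at $\bar b$, this modulus is finite if and only if $\kappa_0<\infty$.*

(iii) *If, in addition, $P(b,c)$ is solvable for all $(b,c)$ near $(\bar b,\bar c)$, the modulus equals $\kappa_0$.*

**Proof.** (i) Let $\ell$ be as in Definition 1, with the inclusion valid for parameters within $2\varepsilon$ of the nominal ones. Take $S\in\mathcal A_\varepsilon$ and a corresponding measure $\mu_S$. Let $\nu$ be concentrated on $S$, and let $\|Az\|_S\le1$.

Choose $\eta>0$ so small that $\mu:=\mu_S+\eta|\nu|$ and $c:=A^*\mu$ satisfy $\|c-\bar c\|<\varepsilon$. Choose $s\in(0,\varepsilon]$ with $s\|Az\|\le\varepsilon$. Define

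$$b:=A\bar x,\quad b':=A(\bar x+sz)\quad\text{on }S,\qquad\qquad b:=b':=\bar b+\varepsilon\quad\text{on }T\setminus S.$$

The points $\bar x$ and $\bar x+sz$ are feasible for $b$ and $b'$, respectively, with all the constraints in $S$ active. Hence they are optimal for $c$. Since $\|b-b'\|\le s$, there is $u$ with $\|u\|\le\ell$ and $\bar x+su\in\mathcal S_P(b',c)$.

The function $A(z-u)$ is nonnegative on $S$, and its $\mu$-integral is zero. Its $\nu$-integral is then zero as well. Thus $\langle\nu,Az\rangle=\langle A^*\nu,u\rangle\le\ell\|A^*\nu\|$, and Lemma 2 gives $h(S)\le\ell$.

(ii) By (i), only sufficiency remains. Fix $\varepsilon$ with $\kappa_\varepsilon<\infty$. Take $\widehat x$ and $\vartheta>0$ with $A\widehat x\le\bar b-2\vartheta$. Whenever $\|b-\bar b\|\le\vartheta$ and $v(b,c)$ is finite, the Lagrange multiplier theorem gives $\mu\in\mathcal F_D(c)$ with $\langle\mu,b\rangle=v(b,c)$. Any such multiplier satisfies

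$$\vartheta\|\mu\|\le\langle\mu,b-A\widehat x\rangle=v(b,c)-\langle c,\widehat x\rangle . \tag{6}$$

Let $b,b',c,x$ lie within $r\le\min\{\vartheta,1\}$ of $\bar b,\bar b,\bar c,\bar x$, respectively. Suppose that $x\in\mathcal S_P(b,c)$, $y\in\mathcal S_P(b',c)$ and $\delta:=\|b-b'\|>0$. Let $\mu,\mu'$ be multipliers for the two problems. By (6) and the inequality $v(b',c)\le\langle\mu,b'\rangle$, their norms are bounded by a constant $C$ independent of $r$ and of these choices. Put $L:=(\kappa_\varepsilon+1)(2+4MC/\varepsilon)$, and fix $r$ so that

$$r(1+M+2ML)<\varepsilon/2. \tag{7}$$

Then $b-Ax\ge\varepsilon/2$ outside $T_\varepsilon$. Since $\langle\mu,b-Ax\rangle=0$, the measure $\mu$ is concentrated on $T_\varepsilon$.

Set $z:=y-x$ and $g:=(b-Ax)+(b'-Ay)\ge0$, so that $|Az|\le\delta+g$. Since $\langle\mu,b\rangle\le\langle\mu',b\rangle$,

$$\langle\mu,g\rangle=\langle\mu-\mu',b'\rangle\le\langle\mu-\mu',b'-b\rangle=:\gamma\delta,\qquad 0\le \gamma\le2C .$$

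Take $\lambda$ with $2M\gamma/\varepsilon<\lambda\le1+4MC/\varepsilon$, and put $S_0:=\{t\in T_\varepsilon:|\langle a_t,z\rangle|\le(1+\lambda)\delta\}$. Markov's inequality gives $\mu(T\setminus S_0)\le \gamma/\lambda<\varepsilon/(2M)$. The restriction of $\mu$ to $S_0$ therefore shows that $S_0\in\mathcal A_\varepsilon$.

For $\ell\in(\kappa_\varepsilon,\kappa_\varepsilon+1)$, Lemma 3 provides a $(1+\lambda)\delta$-truncation $u$ of $z$ on $T_\varepsilon$, with $\|u\|\le\ell(1+\lambda)\delta\le L\delta$. The point $x+u$ is feasible for $b'$: use (5) on $T_\varepsilon$ and (7) elsewhere. Again by (5),

$$\langle c,y-u\rangle=\langle\mu,A(y-u)\rangle\le\langle\mu,b\rangle=\langle c,x\rangle .$$

Hence $x+u\in\mathcal S_P(b',c)$. Letting $\lambda$ and $\ell$ decrease to their lower bounds, we get

$$\operatorname{dist}(x,\mathcal S_P(b',c))\le\kappa_\varepsilon\Big(\|b-b'\|+\frac{2M}{\varepsilon}\langle\mu-\mu',b'-b\rangle\Big)<L\|b-b'\| . \tag{8}$$

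(iii) We may assume $\kappa_0<\infty$. Keep the notation above, with $r$ so small that all the problems considered are solvable. Let $b,b',x$ now lie within $r/(1+2L)$ of their nominal values. Put $b^j:=b+(j/n)(b'-b)$ for $j=0,\dots,n$, and fix a multiplier $\mu_j$ for $P(b^j,c)$.

Starting from $x_0=x$, use (8) to choose successively $x_{j+1}\in\mathcal S_P(b^{j+1},c)$ with

$$\|x_{j+1}-x_j\|\le\frac{\ell}{n}\Big(\delta+\frac{2M}{\varepsilon}\langle\mu_j-\mu_{j+1},b'-b\rangle\Big)\le\frac{L\delta}{n}.$$

The last bound keeps all the $x_j$ within $r$ of $\bar x$, so (8) applies at every step. The multiplier terms telescope, and

$$\|x_n-x\|\le\ell\delta\big(1+4MC/(\varepsilon n)\big).$$

Let $n\to\infty$, then $\ell\downarrow\kappa_\varepsilon$, and finally $\varepsilon\downarrow0$. □

The global constant requires neither of the additional hypotheses.

**Theorem 5.** *$L_P=\kappa$.*

**Proof.** For $\bar b=0$, $\bar c=0$ and $\bar x=0$, the family $\mathcal A_\varepsilon$ consists of all the subsets of $T$. So $\kappa\le L_P$ by Theorem 4(i).

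Conversely, let $\ell>\kappa$, $x\in\mathcal S_P(b,c)$, $y\in\mathcal S_P(b',c)$ and $\delta:=\|b-b'\|>0$. Lemma 3 gives a $\delta$-truncation $u$ of $y-x$ on $T$ with $\|u\|\le\ell\delta$. By (5), $x+u\in\mathcal F_P(b')$ and $y-u\in\mathcal F_P(b)$. Hence $\langle c,y-u\rangle\le\langle c,x\rangle$, and so $x+u\in\mathcal S_P(b',c)$. □

## 6. Lipschitzian stability of the dual optimal set mapping

**Theorem 6.** *$L_D=\kappa$.*

**Proof.** Let $\ell$ satisfy (2), and let $\nu$ be concentrated on $S\subset T$. Take for $b$ the characteristic function of $T\setminus S$. Then $\nu^\pm\in\mathcal S_D(b,A^*\nu^\pm)$, with optimal value zero. So there is $\mu'\in\mathcal S_D(b,A^*\nu^-)$ with $\|\nu^+-\mu'\|\le\ell\|A^*\nu\|$. This $\mu'$ is concentrated on $S$. For every $z$,

$$\langle\nu,Az\rangle=\langle\nu^+-\mu',Az\rangle\le\ell\,\|A^*\nu\|\,\|Az\|_S .$$

Lemma 2 gives $\kappa\le L_D$.

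Conversely, let $\ell>\kappa$, $\mu\in\mathcal S_D(b,c)$ and $\mu'\in\mathcal S_D(b,c')$, with $c\ne c'$. Put $\nu:=\mu'-\mu$, $r:=\ell\|c'-c\|>0$, and

$$\Gamma:=\{\rho:\ -\nu^-\le\rho\le\nu^+,\ \|\rho\|\le r\}.$$

We claim that $A^*\nu\in A^*\Gamma$. The set $A^*\Gamma$ is convex and weak* compact. It therefore suffices to show that $\langle\nu,p\rangle\le\max_{\rho\in\Gamma}\langle\rho,p\rangle$ for every $p=Az$.

The constraint $\|\rho\|\le r$ is strictly satisfied at $\rho=0$, so it has a Lagrange multiplier $\delta\ge0$. Thus the maximum is at least $\langle\rho,p\rangle+\delta(r-\|\rho\|)$ whenever $-\nu^-\le\rho\le\nu^+$. The choice $\rho=\nu^+|_{\{p>\delta\}}-\nu^-|_{\{p<-\delta\}}$ gives

$$\max_{\rho\in\Gamma}\langle\rho,p\rangle\ge\delta r+\langle\nu^+,(p-\delta)^+\rangle+\langle\nu^-,(-p-\delta)^+\rangle . \tag{9}$$

Let $u$ be a $\delta$-truncation of $z$ on $T$ with $\|u\|\le\ell\delta$; for $\delta=0$, take $u=0$. By (4),

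$$-(-p-\delta)^+\le A(z-u)\le(p-\delta)^+ .$$

Hence $\langle\nu,p\rangle=\langle c'-c,u\rangle+\langle\nu,A(z-u)\rangle$ does not exceed the right-hand side of (9). The claim follows.

Take $\rho\in\Gamma$ with $A^*\rho=c'-c$. Both $\mu+\rho$ and $\mu'-\rho$ dominate $\mu\wedge\mu'\ge0$. So $\mu+\rho\in\mathcal F_D(c')$ and $\mu'-\rho\in\mathcal F_D(c)$. The optimality of $\mu$ gives $\langle\mu,b\rangle\le\langle\mu'-\rho,b\rangle$, and therefore $\mu+\rho\in\mathcal S_D(b,c')$. □

## 7. Characterization of the stable dual pairs

### 7.1. Dependences among the constraints

For $x\in X$, let $\widetilde x\in C(K)$ be the function $a\mapsto\langle a,x\rangle$, and let $\widetilde X$ be the space of these functions. Note that $\|\widetilde x\|=\|Ax\|$. For a signed Radon measure $m$ on $K$, define $\beta(m)\in X^*$ by $\langle\beta(m),x\rangle=\int\widetilde x\,dm$. Put

$$W:=\{m:\beta(m)=0\}=\widetilde X^{\perp}.$$

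The relations of $K$ are the finitely supported elements of $W$. Let $G$ be the set of elementary relations. By (F1), condition (M3) says that $\widetilde X$ is the annihilator of $G$ in $C(K)$.

**Lemma 7.** *Let $\kappa<\infty$. If $\widetilde X$ is dense in $L_1(|m|)$, then $\|m\|\le\kappa\|\beta(m)\|$. In particular,*

$$\sum_j|\lambda_j|\le\kappa\,\Big\|\sum_j\lambda_ja^j\Big\|\qquad\text{for linearly independent }a^1,\dots,a^k\in K. \tag{10}$$

*Moreover, $M\kappa\ge1$, and $K$ is $(1+M\kappa)^{-1}$-balanced.*

**Proof.** Let $\sigma:=dm/d|m|$, and choose $x_n$ with $\widetilde x_n\to\sigma$ in $L_1(|m|)$. Fix $\eta>0$ and $\ell>\kappa$. The open sets $O_n:=\{a\in K:|\widetilde x_n(a)|<1+\eta\}$ satisfy $|m|(K\setminus O_n)\to0$.

There are $u_n$, with $\|u_n\|\le\ell(1+\eta)$, such that $\widetilde u_n=\widetilde x_n$ at every $a_t\in O_n$. These points are dense in $O_n$, so the equality holds on $O_n$. As the $\widetilde u_n$ are uniformly bounded, they converge to $\sigma$ in $L_1(|m|)$. Therefore

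$$\|m\|=\lim_n\langle\beta(m),u_n\rangle\le\ell(1+\eta)\|\beta(m)\| .$$

This proves the first assertion. On a finite independent set, $\widetilde X$ interpolates arbitrary values, which gives (10). Applied to one nonzero vector, (10) gives $M\kappa\ge1$. Finally, let $g\in G$ and $a\in\operatorname{supp}g$. Applying (10) to the rest of the support gives $1-|g(\{a\})|\le M\kappa\,|g(\{a\})|$. □

**Proposition 8.** *The constant $\kappa$ is finite if and only if (M3) holds and $K$ is $\theta$-balanced for some $\theta>0$.*

**Proof.** (⇒) By Lemma 7, only (M3) remains to be proved. The space $\widetilde X$ is closed, since $h(T)<\infty$. So it is the annihilator of $W$, and we may assume $W\neq\{0\}$. By the Krein–Milman theorem, it suffices to show that every extreme point $w$ of the unit ball of $W$ belongs to $G$.

As in [15], any $\varphi\in L_\infty(|w|)$ with $\varphi w\in W$ is constant. Indeed, for $\psi:=\varphi-\int\varphi\,d|w|$ and small $s>0$, the measures $(1\pm s\psi)w$ belong to $W$ and have norm one. Hence $\psi=0$.

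Let $F$ be a Borel set with $0<|w|(F)<1$, and put $m:=w|_{K\setminus F}$. If $\varphi m\in W$ with $\varphi$ bounded, then the extension of $\varphi$ by zero on $F$ is constant, and hence zero. So $\widetilde X$ is dense in $L_1(|m|)$. Lemma 7 gives

$$1-|w|(F)\le\kappa\|\beta(m)\|=\kappa\|\beta(w|_F)\|\le M\kappa\,|w|(F).$$

Thus every set of positive $|w|$-measure has measure at least $(1+M\kappa)^{-1}$, and the support of $w$ is finite. All the relations on this support are multiples of $w$, so $w\in G$.

(⇐) By (M3), the space $\widetilde X$ is closed and $W$ is the weak* closed span of $G$. If $G$ is empty, then $W=\{0\}$, the conclusion of Step 2 is trivial, and we go directly to Step 3.

*Step 1: the weak\* closed convex hull $B$ of $G$ is the unit ball of $W$.* Let $w\in B$ be such that $sw\notin B$ for all $s>1$. We show that $\|w\|=1$. Given $\eta\in(0,1)$, the bipolar theorem provides $f\in C(K)$ with $\langle\cdot,f\rangle\le1$ on $B$ and $\langle w,f\rangle>1-\eta$. By (F1),

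$$\langle w_0,f\rangle\le\|w_0\|\qquad\text{for every finitely supported }w_0\in W. \tag{11}$$

Put $G_f:=\{g\in G:\langle g,f\rangle\ge1-\theta/2\}$. Let $K^+$ and $K^-$ be the closures of the sets of points at which some $g\in G_f$ has positive and negative mass, respectively.

These two sets are disjoint. Otherwise there are nets $g_j,g_j'\in G_f$, and nets of points $p_j,p_j'$ with a common limit, such that $g_j(\{p_j\})\ge\theta$ and $g_j'(\{p_j'\})\le-\theta$. Writing $\delta_p$ for the Dirac measure at $p$, we have

$$\|g_j+g_j'-\theta(\delta_{p_j}-\delta_{p_j'})\|\le2-2\theta .$$

Let $w_0\in W$ be a weak* cluster point of $g_j+g_j'$. Then $\|w_0\|\le2-2\theta$ and $\langle w_0,f\rangle\ge2-\theta$. Each $g_j+g_j'$ is supported on at most $2/\theta$ points, and by the compactness of $K$ so is $w_0$. This contradicts (11).

Urysohn's lemma gives a continuous $\varphi:K\to[-1,1]$ equal to $\pm1$ on $K^\pm$. Then

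$$1-\langle g,\varphi\rangle\le\frac4\theta\big(1-\langle g,f\rangle\big)\qquad\text{for all }g\in G,$$

because the left side vanishes on $G_f$ and the right side exceeds $2$ elsewhere. The inequality extends to $B$. Hence $\|w\|\ge\langle w,\varphi\rangle\ge1-4\eta/\theta$, and so $\|w\|=1$.

The set $B$ is symmetric, convex and weak* compact. By what we have shown, it is the unit ball of its linear span. That span is weak* closed by the Krein–Šmulian theorem, and so it equals $W$.

*Step 2: for every closed $E\subset K$ and every $w\in W$, there is $w'\in W$ supported in $E$ with*

$$\|w-w'\|\le\theta^{-1}|w|(K\setminus E). \tag{12}$$

Let $\|w\|=1$. By Step 1, $w$ is the weak* limit of convex combinations $w_j=\sum_k\lambda_{jk}g_{jk}$ of elements of $G$. Along a subnet, the probability measures $m_j:=\sum_k\lambda_{jk}|g_{jk}|$ converge to a probability measure. This limit dominates $\pm w$, so it equals $|w|$.

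For an open set $O\supset E$, let $w_j^O$ be the sum of those terms $\lambda_{jk}g_{jk}$ that are supported in $O$. Since $K$ is $\theta$-balanced,

$$\|w_j-w_j^O\|\le\theta^{-1}m_j(K\setminus O),\qquad\limsup_jm_j(K\setminus O)\le|w|(K\setminus O)\le|w|(K\setminus E).$$

A cluster point $w^O\in W$ of $(w_j^O)_j$ is therefore supported in the closure of $O$ and satisfies (12). Take for $w'$ a cluster point of $w^O$ as $O$ decreases to $E$.

*Step 3.* Since $\widetilde X$ is closed, the open mapping theorem gives $h(T)<\infty$. Let $\nu$ be concentrated on $S\subset T$, and let $E$ be the closure of $\{a_t:t\in S\}$. The formula $\langle m,f\rangle:=\langle\nu,(f(a_t))_t\rangle$ defines a Radon measure supported in $E$, with $\beta(m)=A^*\nu$.

By the Hahn–Banach theorem, there is a measure $\rho$ on $K$ with $\beta(\rho)=A^*\nu$ and $\|\rho\|\le h(T)\|A^*\nu\|$. Apply Step 2 to $w:=m-\rho$, noting that $|w|(K\setminus E)\le\|\rho\|$. The measure $m-w'=\rho+(w-w')$ is supported in $E$ and has norm at most $(1+\theta^{-1})\|\rho\|$. Hence

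$$\langle\nu,Az\rangle=\langle m-w',\widetilde z\rangle\le(1+\theta^{-1})\,h(T)\,\|A^*\nu\|\,\|Az\|_S .$$

By Lemma 2, $\kappa\le(1+\theta^{-1})h(T)$. □

### 7.2. Short circuits and scenario forests

The next lemma is the vector form of Seymour's lemma (see [13]). We include a proof that covers infinite families.

**Lemma 9.** *Suppose that a family of vectors has a single component, and that $C$ is a circuit of the largest size $k\geq 2$. Then, modulo $\operatorname{span}C$, all the circuits of the remaining vectors have fewer than $k$ elements.*

**Proof.** Put $U:=\operatorname{span}C$. Suppose that $C'$, disjoint from $C$, is a circuit modulo $U$ with $|C'|\ge k$. The corresponding combination of $C'$ lies in $U$. If it were nonzero, expanding it in an independent subset of $C$ would give a circuit with more than $k$ elements. So $C'$ is itself a circuit, $|C'|=k$, and $U':=\operatorname{span}C'$ satisfies $U\cap U'=\{0\}$.

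Call a finite subfamily $F$, disjoint from $C\cup C'$, a *link* if some $p\in\operatorname{span}F$ has the form

$$p=u+u',\qquad u\in U\setminus\operatorname{span}F,\quad u'\in U' .$$

Links exist. Indeed, some circuit $C''$ meets both $C$ and $C'$. Since $C''\setminus C'$ is independent, the relation of $C''$ shows that $C''\setminus(C\cup C')$ is a link.

Let $F$ be a minimal link, with $p,u,u'$ as above. Then $F$ is nonempty and independent, all the coefficients of $p$ in $F$ are nonzero, and $u\ne0\ne u'$. We claim that

$$\operatorname{span}F\cap(U\oplus U')=\mathbb Rp. \tag{13}$$

Otherwise this intersection contains some $q\ne0$ with a vanishing coefficient. By minimality, the $U$-component of $q$ lies in $\operatorname{span}F$. Choose $s$ so that $p-sq$ has a vanishing coefficient. Its $U$-component is not in $\operatorname{span}F$, so its support is a smaller link. This contradiction proves (13).

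The expansions of $u$ in terms of $C$ form a line, and each of the $k$ coefficients vanishes at exactly one point of this line. These points do not all coincide, because $u\ne0$. At the least frequent one, we obtain an expansion whose support $C_1$ is a proper subset of $C$ with $|C_1|\ge k/2$. Choose $C_1'\subset C'$ for $u'$ in the same way.

The family $C_1\cup C_1'$ is independent. By (13), the identity $p=u+u'$ is then, up to a factor, the only relation on $F\cup C_1\cup C_1'$. It has full support, so this family is a circuit with more than $k$ elements, a contradiction. □

**Proposition 10.** (i) *If $\kappa<\infty$, every $K_0\subset K$ has a staged basis whose horizon and width are at most $M\kappa$. For this basis, $\sum_i|\alpha_i(a)|\le M\kappa$, and the nonzero minors of order $k$ have modulus at least $(M\kappa)^{-k}$.*

(ii) *A set with a staged basis is $\theta$-balanced for some $\theta>0$.*

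**Proof.** (i) We first prove the following assertion by induction on $k\ge2$. A family whose circuits have at most $k$ elements contains a basis of its span that satisfies (M1), with horizon and width at most $k-1$.

For $k=2$, choose one nonzero member on each line spanned by a member. The chosen vectors are independent, and we make each of them a root.

Let $k\ge3$. By (F2), we may treat each component separately. If it has no circuit of size $k$, the induction hypothesis applies. Otherwise, take such a circuit $C$ and create a root carrying $k-1$ of its elements. By Lemma 9, the induction hypothesis applies to the remaining vectors modulo $\operatorname{span}C$. Attach the resulting forest below the new root, and replace the selected classes by the original vectors. This completes the induction.

By Lemma 7, the assertion applies to $K_0$ with $k=\lfloor1+M\kappa\rfloor\ge2$. The bound on $\sum_i|\alpha_i(a)|$ follows from (10).

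Let $N$ be a nonsingular submatrix, with rows $a^1,\dots,a^n$ and columns $I_0\subset I$. The vectors $a^j$ and $e_i$, $i\notin I_0$, are linearly independent. For a row vector $\lambda\in\mathbb R^n$, the vector $\sum_{i\in I_0}(\lambda N)_ie_i$ is the sum of $\sum_j\lambda_ja^j$ and a combination of the $e_i$, $i\notin I_0$. So (10) gives $\|\lambda\|_1\le M\kappa\|\lambda N\|_1$. Hence $|\det N^{-1}|\le(M\kappa)^n$.

(ii) Replace each node by a chain of nodes with one coordinate each, and identify the vectors with their coefficients. We show by induction that, in a forest of width one and horizon at most $n$, a circuit of vectors supported on scenarios has at most $2^n$ elements.

For $n=0$, all the vectors are zero. For $n\ge1$, a circuit of nonzero vectors is supported in one tree. Delete the root coordinate of that tree. The relations of the resulting family form a space of dimension at most two. By (F1), this space is spanned by at most two elementary relations, each with at most $2^{n-1}$ nonzero coefficients. It contains the relation of the original circuit, and the bound follows.

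By Cramer's rule, the coefficients of a circuit with $k+1\geq2$ elements are proportional, up to sign, to nonzero minors of order $k$. Only finitely many values of $k$ occur. By (M2), the moduli of these minors lie between two positive constants. □

### 7.3. The structure theorems

**Theorem 11.** *Let $Q=X$. The following statements are equivalent:*

(i) *$L_P<\infty$.*

(ii) *$L_D<\infty$.*

(iii) *The system $(a_t)_{t\in T}$ is multistage.*

*In that case $L_P=L_D=\kappa$, and the scenario forest can be chosen with horizon and width at most $M\kappa$.*

**Proof.** By Theorems 5 and 6, each of (i) and (ii) is equivalent to $\kappa<\infty$. If $\kappa<\infty$, Proposition 10(i) gives a staged basis of $K$, and Proposition 8 gives (M3). Conversely, (iii) implies $\kappa<\infty$ by Propositions 10(ii) and 8. □

For weak* continuous constraints, neither the closure $K$ nor condition (M3) is needed in the statement.

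**Corollary 12.** *Let $Q=X=Z^*$ for a Banach space $Z$ containing all the $a_t$, and let $A$ be injective. Then $L_P=L_D$ is finite if and only if there are a scenario forest and an isomorphism $x\mapsto y$ of $X$ onto $\ell_\infty(I)$ such that*

$$\langle a_t,x\rangle=\sum_i\alpha_{ti}y_i,\qquad t\in T,$$

*where each row of $(\alpha_{ti})$ is supported on one scenario and this matrix satisfies (M2).*

**Proof.** (⇒) Take a staged basis $(e_i)$ of $\{a_t:t\in T\}$. By (10), it is equivalent to the unit vector basis of $\ell_1(I)$. Its span is dense in $Z$, since $A$ is injective. The adjoint of the resulting isomorphism $\ell_1(I)\to Z$ is the required map.

(⇐) The finiteness of $\kappa$ is invariant under isomorphisms, so let $X=\ell_\infty(I)$. Add the coordinate functionals $e_i$ to the $a_t$. The enlarged set $K_0$ has $(e_i)$ as a staged basis, since its nonzero minors are, up to sign, $1$ or minors of $(\alpha_{ti})$ of no greater order. By Proposition 10(ii), $K_0$ is $\theta$-balanced for some $\theta>0$.

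Let $F\subset K_0$ be finite and independent, and write $\sum_{a\in F}\lambda_aa=\sum_i\gamma_ie_i$. Then $w=\lambda-\gamma$ is a relation of $K_0$. Every circuit has a point outside $F$, so (F1) gives

$$\theta\|w\|_1\le|w|(K_0\setminus F)\le\|\gamma\|_1 .$$

Hence $\|\lambda\|_1\le(1+\theta^{-1})\|\sum_{a\in F}\lambda_aa\|$.

Now let $S\subset T$ be finite, and let $\|Az\|_S\le1$. Take for $F$ a maximal independent subset of $\{a_t:t\in S\}$. The last estimate shows that $z$ has norm at most $1+\theta^{-1}$ on $\operatorname{span}F\subset\ell_1(I)$. The Hahn–Banach theorem gives $u$ with $Au=Az$ on $S$ and $\|u\|\le1+\theta^{-1}$. Weak* compactness of the ball extends this conclusion to arbitrary $S$. Thus $\kappa\le1+\theta^{-1}$. □

The last theorem shows that stability near one problem already forces a multistage structure, apart from a finite-dimensional first stage.

**Theorem 13.** *Let $Q=X=Z^*$ for a Banach space $Z$ containing $\bar c$ and all the $a_t$; such a $Z$ always exists if $X$ is reflexive. Let $\bar x\in\mathcal S_P(\bar b,\bar c)$, and suppose that $\ell:=\operatorname{lip}_b\mathcal S_P(\bar b,\bar c,\bar x)$ is finite. Then there are $\varepsilon>0$ and a finite set $S_0\subset T_\varepsilon$ such that the restrictions of the $a_t$, $t\in T_\varepsilon$, to*

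$$X_0:=\{x\in X:\langle a_t,x\rangle=0\ \text{ for all }t\in S_0\}$$

*form a multistage system with horizon and width at most $M\ell$.*

**Proof.** By Theorem 4(i), we can choose $\varepsilon$ with $\kappa_\varepsilon<\infty$ and $\lfloor M\kappa_\varepsilon\rfloor\le M\ell$.

The functional $\bar c$ lies in the norm closure of the convex cone generated by $\{a_t:t\in T_\varepsilon\}$. Otherwise, separation in $Z$ gives $z\in X$ with $Az\le0$ on $T_\varepsilon$ and $\langle\bar c,z\rangle>0$. Then $\bar x+sz$ is feasible for small $s>0$, contrary to the optimality of $\bar x$. Consequently, $\mathcal A_\varepsilon$ contains a finite set $S_0$.

For every $S\subset T_\varepsilon$, we have $h(S\cup S_0)\le\kappa_\varepsilon$. If $z\in X_0$, then any $u$ with $Au=Az$ on $S\cup S_0$ belongs to $X_0$. So the constant $\kappa$ of the restricted system is at most $\kappa_\varepsilon$. If all the restrictions vanish, take the empty forest. Otherwise, apply Theorem 11. □

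**Remark 1.** If $X$ is reflexive and $L_P<\infty$, the $a_t$ lie on finitely many lines. Indeed, by (10), infinitely many independent ones would span a copy of $\ell_1$ in $X^*$. In the resulting finite-dimensional span, (10) keeps distinct lines uniformly apart.

**Example 1** (*Recourse and mass transfer*)**.** By Corollary 12, every multistage program on $\ell_\infty(I)$ with bounded integer coefficients has $L_P=L_D<\infty$, whatever the number of scenarios.

In contrast, consider the mass transfer constraints $x_i+y_j\le b_{ij}$ on $\ell_\infty(\mathbb N)\times\ell_\infty(\mathbb N)$. Their matrix is totally unimodular, and $\mathcal F_P$ is globally Lipschitzian. However, the cycles of the complete bipartite graph give arbitrarily large circuits. Hence $L_P=L_D=\infty$.

**Example 2** (*Conditions (M2) and (M3) are needed*)**.** On $\ell_\infty(\mathbb N)\times\ell_\infty(\mathbb N)$, the functionals $x_n$, $y_n$ and $x_n+y_n/n$ form a one-stage system. It violates (10) for every finite $\kappa$, so $L_P=\infty$.

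Next, let $X=\{x\in C[0,1]:\int_0^1x=0\}$ and $\langle a_t,x\rangle=x(t)$ for $t\in[0,1]$. The set $K$ is linearly independent, so it is its own staged basis. The constant function $1$ violates (M3), and again $L_P=\infty$. On the whole space $C[0,1]$, the same constraints have $L_P=L_D=1$.

**Example 3** (*Uniformity in the objective is needed*)**.** On $\ell_\infty(\mathbb N)$, consider the discounted stopping constraints

$$x_n\le b_n^{1},\qquad x_n-\tfrac12x_{n+1}\le b_n^{2},\qquad n\in\mathbb N,$$

with $\bar c=(2^{-n})_n$. The unique optimal solution is the fixed point of the monotone contraction $x\mapsto(\min\{b_n^{1},\,b_n^{2}+x_{n+1}/2\})_n$. It is $2$-Lipschitzian in $b$.

At $\bar b=0$ and $\bar x=0$, all the constraints are active. Arbitrarily large circuits remain after restriction to any subspace $X_0$ as in Theorem 13. So $\operatorname{lip}_b\mathcal S_P(0,\bar c,0)=\infty$: no single constant works for all the objectives near $\bar c$.

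**Remark 2.** An unperturbed cone cannot simply be added to the explicit constraints when Theorem 11 is applied. Let $Q$ be the cone of nondecreasing sequences in $\ell_\infty(\mathbb N)$, with explicit constraints $x_n\le b_n$. For $x,y\in Q$, let $u$ be obtained by clipping $y-x$ to $[-\delta,\delta]$. Then $x+u$ and $y-u$ belong to $Q$, and the exchange argument of Theorem 5 gives $L_P\le1$. If the inequalities $x_n-x_{n+1}\le0$ are perturbed as well, arbitrarily large circuits appear and $L_P=\infty$.
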